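# How Many Clean Samples Must Be Kept? A Sharp Support Recovery Threshold for Outlier-robust Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outlier-robust lasso of Barik and Honorio fits a sparse linear model to $m$ samples of its own choosing, where $m$ may be far below the number $r$ of clean samples. We determine the cost of choosing $m<r$. For Gaussian data, the global solution behaves like a lasso fitted to $\mu$ samples, where $\mu\sim\pi m^3/(6r^2)$ when $1\ll m\ll r$. For $k$-sparse signals in dimension $p$, with $k=p^{o(1)}$ and nonzero entries of size at least $\beta$, support recovery has a sharp threshold at $\mu=2(k+\beta^{-2})\log p$. Hence $m$ must grow like $r^{2/3}$, and adding clean samples can destroy recovery for every value of the regularizer. The proof rests on a form of strict dual feasibility that certifies global optimality without convexity or smoothness.

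## 1 Introduction

A common way to protect a regression from outliers is to fit only the $m$ samples with the smallest residuals. This is least trimmed squares, or LTS (Rousseeuw, 1984). Alfons et al. (2013) added an $\ell_1$ penalty to it, and Yang et al. (2018) proved error bounds for penalized trimmed estimators. Barik and Honorio (2023) lifted the problem to a matrix program. They state that its solution recovers the support when $m\gtrsim k^3\log^2p$, and they recommend this value of $m$ whatever the number $r\ge m$ of clean samples. Since $r$ is rarely known, we ask how far below $r$ one can safely go.

For the ordinary lasso, Wainwright (2009) found the sharp sample size for support recovery by a primal-dual witness argument. Nguyen and Tran (2013) treated a convex variant with corrupted responses. Loh and Wainwright (2017) and Loh (2017) extended the witness to smooth non-convex problems with restricted strong convexity. Montanari and Saeed (2026) give precise asymptotics for smooth non-convex losses when the sample size is proportional to the dimension. None of these results covers the trimmed loss. To our knowledge, no sharp selection threshold was known for it, even when $m/r$ is a fixed number below one.

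Three observations guide the analysis.

*Observation 1.* The kept samples are chosen because they fit, so they are worth less than $m$ fresh samples. In fixed dimension this appears as the low efficiency of LTS (Víšek, 2006). It also appears in modal regression, where bandwidth $h$ gives an effective sample size of order $rh^3$ (Yao and Li, 2014).

*Observation 2.* The Karush-Kuhn-Tucker (KKT) conditions of the lifted program do not imply optimality. A witness that only verifies them does not identify the global solution.

*Observation 3.* Gaussian noise plus a fixed combination of irrelevant Gaussian predictors is again Gaussian noise. We can therefore compare optimal values with and without those predictors, without knowing which samples are kept.

**Contributions.**

1. We find the sharp threshold for support recovery by the global solution (Theorems 4.3 and 4.4). Above it we also find the exact first-order error. Below it, recovery fails simultaneously for all values of the regularizer.
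2. When $m/r$ is bounded below and $k\beta^2\gtrsim1$, order $k\log p$ samples suffice in place of $k^3\log^2p$. For large $r$, the guarantee stated by Barik and Honorio does not hold (Section 4.5).
3. We prove a deviation inequality for arbitrary Lipschitz functions that has the sharp constant $\sqrt{2\log p}$ and holds at all scales at once (Lemma 4.5).

## 2 Data generative process

**Clean model.** The first $r\ge3$ samples satisfy
$$y_i=\langle X_i,\theta^*\rangle+e_i,\qquad X_i\sim N(0,I_p),\quad e_i\sim N(0,1),$$
with all $X_i$ and $e_i$ independent. The symbols $X,y,e$ collect the clean samples only. The vector $\theta^*$ has support $S$ of size $k\ge1$ and signs $s\in\{\pm1\}^S$, and $|\theta_j^*|\ge\beta$ on $S$.

**$\rho$-Outlier model.** As in Barik and Honorio (2023), the other $n-r$ samples satisfy
$$(y_i-\langle X_i,\theta^*\rangle)^2\ge\|e\|_\infty^2+\rho .$$
There may be any number of them, and they may depend on the clean samples.

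**Conventions.** All parameters may depend on $p$, and $p\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector in $\mathbb R^r$. Positive constants $c,C$ may depend on the fixed tolerances $\varepsilon$ and $\eta$.

## 3 The lifted relaxation

Let $A_i=(X_i,-y_i)(X_i,-y_i)^\top$. For $m\le r$ and $\lambda>0$, the relaxation of Barik and Honorio is
$$\min_{b,\vartheta}\ \sum_{i=1}^n b_i\langle A_i,\vartheta\rangle+\lambda\|\vartheta\|_1\quad\text{s.t.}\quad \vartheta\succeq0,\ \ \vartheta_{p+1,p+1}=1,\ \ b\in[0,1]^n,\ \ \sum_i b_i\ge m. \tag{1}$$
Here $\|\vartheta\|_1$ is the entrywise norm. The estimate $\widehat\theta$ consists of the first $p$ entries of the last column of a solution $\widehat\vartheta$.

**Lemma 3.1.** *The estimates given by (1) are exactly the minimizers of the sum of the $m$ smallest squared residuals plus $\lambda(1+\|\theta\|_1)^2$. The matrix $\widehat\vartheta$ has rank one if the rows $X_i$ with $\hat b_i>0$, restricted to the support of $\widehat\theta$, have full column rank.*

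*Proof.* A feasible matrix has the form $\vartheta=(\theta,1)(\theta,1)^\top+\operatorname{diag}(M,0)$ with $M\succeq0$. For each $\omega\in\partial\|\theta\|_1$,
$$\langle A_i,\vartheta\rangle=(y_i-\langle X_i,\theta\rangle)^2+X_i^\top MX_i,\qquad \|\vartheta\|_1\ge(\omega,1)^\top\vartheta(\omega,1)=(1+\|\theta\|_1)^2+\omega^\top M\omega .$$
The inequality is an equality at $M=0$. So $M=0$ is optimal, and minimizing over $b$ proves the first claim.

At any solution, $M\omega=0$ for all such $\omega$, and $MX_i=0$ whenever $b_i>0$. The first condition confines $M$ to the support of $\theta$. Under the rank assumption, the second then gives $M=0$. ∎

For $z\in\mathbb R^r$ let $T(z)=\min_{|J|=m}|z_J|$. This function is 1-Lipschitz and positively homogeneous. Without outliers, the objective in Lemma 3.1 is
$$F(\theta)=T(y-X\theta)^2+\lambda(1+\|\theta\|_1)^2 .$$

**Limitations of the KKT conditions.** The sufficiency theorem of Hanson (1981) needs the objective and the constraints to be invex with a common kernel. Invexity of the objective alone is not enough. For example, take $p=m=\lambda=1$ and the two samples $(1,2)$ and $(1,-3)$. Keeping the first gives a KKT point with $\theta=1/2$ and value $9/2$. Keeping the second gives one with $\theta=-1$ and value $8$.

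**Effective sample size.** The quantity that governs (1) is
$$\mu=\big(\mathbb E\,T(g)\big)^2\le m .$$
It is increasing in $m$ and decreasing in $r$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma 3.2.** *Let $m\to\infty$. If $m/r\to\alpha\in(0,1]$, then $\mu/r\to\alpha-2q\varphi(q)$, where $q=\Phi^{-1}(\frac{1+\alpha}2)$ and the limit is $1$ for $\alpha=1$. If $m/r\to0$, then $\mu\sim\pi m^3/(6r^2)$.*

## 4 Estimation and support recovery

This section states the main results and the steps that lead to them. The remaining proofs are in Appendices A and B. We parametrize the regularizer by a level $\gamma>0$.

**A 4.1.** For a fixed $\varepsilon\in(0,1)$,
$$(2+\varepsilon)\log p\le\gamma^2\le\frac{(1-\varepsilon)\,\mu}{k+\beta^{-2}},\qquad\text{and}\qquad\log(2k)=o(\mu\beta^2).$$

The first condition can be met whenever $\mu$ exceeds $2(k+\beta^{-2})\log p$ by a fixed factor. It implies the second if $k=p^{o(1)}$ or $k\beta^2\to\infty$. Set
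$$t=\frac{\gamma}{\sqrt{\mu-k\gamma^2}},\qquad B_0=1+\|\theta^*\|_1-kt,\qquad\lambda=\frac{\mu t}{B_0}. \tag{2}$$

Barik and Honorio require the gap $\rho$ to be sufficiently large. We use the following explicit condition.

**A 4.2.** Either $n=r$, or $\rho>4AD(\|e\|_\infty+AD)$, where $A=\max_{i\le n}\|X_i\|_\infty$ and $D=2\|\theta^*\|_1+1/t$.

**Theorem 4.3 (Recovery).** *Assume A 4.1 and A 4.2, and choose $\lambda$ by (2). With high probability, problem (1) has a unique solution, and:*

1. *$\hat b$ is the indicator of $m$ clean samples, and $\widehat\vartheta$ has rank one;*
2. *$\operatorname{sign}(\widehat\theta)=\operatorname{sign}(\theta^*)$;*
3. *$|\widehat\theta-\theta^*|^2=(1+o_P(1))\,k\gamma^2/(\mu-k\gamma^2)$.*

**Theorem 4.4 (Failure).** *Suppose that $n=r$, that $k\log r=p^{o(1)}$, and that for a fixed $\varepsilon\in(0,1)$,*
$$\mu\le(2-\varepsilon)\,\frac{1+|\theta^*|^2}{\|\theta^*\|_\infty^2}\,\log p .$$
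*With high probability, for every $\lambda>0$, every estimate given by (1) is either zero or has a nonzero entry outside $S$.*

If all nonzero entries of $\theta^*$ have size $\beta$, the fraction in Theorem 4.4 equals $k+\beta^{-2}$. The two theorems then meet at
$$\boxed{\ \mu=2\,(k+\beta^{-2})\log p\ }$$
Failure also occurs for every $n>r$ and every $\rho$, because outliers with $X_i=0$ and large enough $|y_i|$ are never kept.

### 4.1 A deviation inequality

Let $Z\in\mathbb R^{r\times d}$, with $d\ge2$, have independent $N(0,1)$ entries. For a 1-Lipschitz function $\psi:\mathbb R^r\to\mathbb R$, define
$$h_\psi(w)=|w|\,\big(\psi(Zw/|w|)-\mathbb E\psi(g)\big),\qquad h_\psi(0)=0 .$$
If $\psi$ is positively homogeneous, then $h_\psi(w)=\psi(Zw)-|w|\,\mathbb E\psi(g)$.

**Lemma 4.5.** *Fix $a\in\mathbb R^d\setminus\{0\}$, $x>0$ and $\eta\in(0,1)$. Each of the following holds with probability at least $1-e^{-x}$, simultaneously for all $v\in\mathbb R^d$:*

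*(a)* $|h_\psi(a+v)-h_\psi(a)|\le C\sqrt{d+x}\;|v|$;

*(b)* $|h_\psi(a+v)-h_\psi(a)|\le(1+\eta)\sqrt{2x+2\log(Cd\log^2d)}\;\|v\|_1$.

Linear functions show that the leading constant in (b) is optimal. Schechtman (2006) observed that processes of this kind have sub-Gaussian increments on the sphere. Generic chaining then gives bounds at a fixed scale with an unspecified constant. We need the sharp constant to locate the threshold, and we need arbitrarily small $v$ to obtain exact zeros.

### 4.2 The problem restricted to the support

In Sections 4.2–4.4 we assume A 4.1. Put
$$\Delta_0=-ts,\qquad\tau_0=\sqrt{1+kt^2},\qquad T_0=\tau_0\sqrt\mu .$$
Direct substitution gives
$$\tau_0^2\le1/\varepsilon,\quad t^2\le(1-\varepsilon)\beta^2,\quad B_0\ge ckt,\quad\lambda B_0=\mu t=\gamma T_0,\quad\mu t^2\ge\gamma^2,\quad k=o(\mu). \tag{3}$$

Let $\gamma_1=\sqrt{(2+\varepsilon/2)\log p}$. Fix $\eta>0$, depending only on $\varepsilon$, such that $(1+2\eta)\gamma_1\le\gamma$. For $x\ge0$ let $H(x)=x^2-(x-T_1)_+^2$, where $T_1=(1+\eta)T_0$.

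Our witnesses are two optimal values, viewed as functions of the noise:
$$V(z)=\inf_{\Delta\in\mathbb R^S}\ T(z-X_S\Delta)+\gamma\langle s,\Delta\rangle,$$
$$W(z)=\inf_{\Delta\in\mathbb R^S}\ H\big(T(z-X_S\Delta)\big)+\lambda\big(1+\|\theta^*\|_1+\langle s,\Delta\rangle\big)^2 .$$
The first is a trimmed square-root lasso (Belloni et al., 2011) with fixed signs. Given $X_S$, either $V\equiv-\infty$, or $V$ is 1-Lipschitz and positively homogeneous. The function $W$ is $2T_1$-Lipschitz.

**Lemma 4.6.** *With high probability the following hold.*

*(a) $V$ is finite, and*
$$V(e)=T(e-X_S\Delta_0)-\gamma kt-O_P(k/\sqrt\mu)=(1+o_P(1))\sqrt\mu/\tau_0 .$$

*(b) The problem defining $W(e)$ has a unique minimizer $\widetilde\Delta$, and $|\widetilde\Delta-\Delta_0|=O_P(\sqrt{k/\mu})$. The vector $\widetilde\theta=(\theta_S^*+\widetilde\Delta,0)$ has the signs of $\theta^*$, has positive trimmed loss, and satisfies $F(\widetilde\theta)=W(e)$.*

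### 4.3 Strict dual feasibility without convexity

Write $\theta=(u,v)$, with $u$ on $S$ and $v$ on $S^c$, and let $\sigma_v=\sqrt{1+|v|^2}$. Define
$$G(\theta)=T(y-X\theta)+\gamma(\|\theta\|_1-\|\theta^*\|_1).$$
The usual witness bounds a derivative at $v=0$. The next lemma bounds the change of the optimal value for every $v$.

**Lemma 4.7.** *With high probability, for all $\theta=(u,v)$,*
$$G(\theta)-V(e)\ \ge\ c\sqrt\mu\,(\sigma_v-1)+c\gamma\|v\|_1+\gamma\big(\|u\|_1-\langle s,u\rangle\big).$$

*Proof.* By the definition of $V$,
$$G(\theta)\ge V(e-X_{S^c}v)+\gamma\|v\|_1+\gamma(\|u\|_1-\langle s,u\rangle).$$
Condition on $X_S$. Apply Lemma 4.5(b), with a small enough tolerance, to $\psi=V$, $Z=[e,X_{S^c}]$, $a=(1,0)$ and $x=\sqrt{\log p}$. With high probability, for all $v$,
$$V(e-X_{S^c}v)-V(e)\ge(\sigma_v-1)\,\mathbb E[V(e)\mid X_S]-\gamma_1\|v\|_1 .$$
By Gaussian concentration, the conditional mean is $V(e)+O_P(1)$. By Lemma 4.6(a), this is at least $c\sqrt\mu$. Finally, $\gamma-\gamma_1\ge c\gamma$. ∎

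Lemma 4.7 localizes the minimizers of $F$. A second use of Lemma 4.5, now with $W$, gives exact zeros.

**Lemma 4.8.** *With high probability, $\widetilde\theta$ is the unique minimizer of $F$.*

### 4.4 Assembling the solution

*Proof of Theorem 4.3.* With high probability $T(e)^2\le2\mu$. Comparison with $\theta^*$ shows that every minimizer, with or without the outliers, satisfies
$$\lambda(1+\|\theta\|_1)^2\le2\mu+\lambda(1+\|\theta^*\|_1)^2 .$$
Since $\lambda(1+\|\theta^*\|_1)\ge\mu t$, we get $\|\theta\|_1\le\|\theta^*\|_1+1/t$, and so $\|\theta-\theta^*\|_1\le D$.

On this ball, clean residuals have size at most $\|e\|_\infty+AD$. Outlier residuals have size at least $\sqrt{\|e\|_\infty^2+\rho}-AD$, which is strictly larger by A 4.2. The outliers are therefore never kept. Lemmas 3.1 and 4.8 give $\widehat\theta=\widetilde\theta$.

Claims 2 and 3 now follow from Lemma 4.6(b), because $\mu t^2\to\infty$. Almost surely any $m$ rows of $X_S$ have rank $k$, so $\widehat\vartheta$ has rank one.

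The $m$-th smallest squared residual at $\widehat\theta$ is positive. Suppose it were tied with the next one, at samples $i$ and $j$. Then $\widehat\theta$ would be stationary for two subsets that differ by exchanging $i$ and $j$. This forces $X_{i,S}=\pm X_{j,S}$, an event of probability zero. Hence $\hat b$ is unique and is the indicator of $m$ samples. ∎

### 4.5 Choosing $m$

Assume $k\log r=p^{o(1)}$, and let $K=(k+\beta^{-2})\log p$. If $m/r\to\alpha>0$, Lemma 3.2 gives the following thresholds.

| Fraction kept, $\alpha$ | 1 | 0.9 | 0.75 | 0.5 |
|---|---|---|---|---|
| Limit of $\mu/r$ | 1 | 0.561 | 0.276 | 0.071 |
| Critical value of $r/K$ | 2 | 3.57 | 7.24 | 28.0 |

The first column agrees with the lasso threshold of Wainwright (2009). If instead $r/K\to\infty$, the critical number of kept samples is
$$m^*=\Big(\frac{12}{\pi}\,r^2\,(k+\beta^{-2})\log p\Big)^{1/3}.$$

No choice of $m$ that ignores $r$ can therefore work. Fix $k$ and a signal whose nonzero entries have equal size. Take $m=\lceil Ck^3\log^2p\rceil$ and $r=m^2$. The hypotheses of the main theorem of Barik and Honorio hold, but $\mu\to0$, so no $\lambda$ recovers the support. Their proof applies concentration inequalities to the selected subset as if it had been fixed in advance.

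The factor $r^{2/3}$ disappears if the $\ell_1$ penalty is replaced by an exact sparsity constraint.

**Proposition 4.9.** *Suppose that $\beta\ge c$ and $k\log(rp)=o(m)$. With high probability, every minimizer of $T(y-X\theta)$ over $\|\theta\|_0\le k$ has the signs of $\theta^*$.*

For example, let $k$ and $\beta$ be fixed and let $r=p$. The constrained estimator succeeds once $m\gg\log p$, whereas the relaxation needs $m\gtrsim p^{2/3}(\log p)^{1/3}$.

**Concluding remarks.** The cost of underestimating the number of clean samples is captured by the single number $\mu$. Our results concern isotropic Gaussian data and well-separated outliers. They describe the global solution of (1) and do not give an efficient algorithm for finding it. We leave open the sharp converse when $k$ is a power of $p$, and the threshold for correlated predictors.

## Appendix A. Proofs of Theorems and Lemmas

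### A.1 Proof of Lemma 4.5

Part (a) is Lemma B.1 with $E=\mathbb R^d$, $w=a+v$, $w'=a$ and $R=|v|$.

For (b), apply Lemma B.1 to $\operatorname{span}(a,\mathbb R^I)$ for every nonempty $I\subseteq\{1,\dots,d\}$. When $|I|=j$, replace $x$ by $x+j\log(2ed/j)$. The subspace has dimension at most $2j$. Since $\binom dj\le(ed/j)^j$, the failure probabilities sum to at most $e^{-x}$. We work on the event that none of them occurs.

Fix $v\neq0$ and put $R=\|v\|_1$. Let $v_1^*\ge\dots\ge v_d^*$ be the sorted absolute entries of $v$, and let $v_{d+1}^*=0$. Define
$$j_0=0,\qquad j_l=\min\{d,\lfloor(1+\eta)(j_{l-1}+1)\rfloor\}.$$
This sequence reaches $d$ after $L\le C\log d$ steps. Let $v^l$ be $v$ soft-thresholded at level $v^*_{j_l+1}$, so that $v^0=0$ and $v^L=v$.

All increments have the signs of $v$. The weights $\pi_l=\|v^l-v^{l-1}\|_1/R$ therefore sum to one. Both $v^l$ and $v^{l-1}$ are supported on the $j_l$ largest coordinates. Their difference attains its largest absolute entry on at least $j_{l-1}+1\ge j_l/(1+\eta)$ of these coordinates. Hence
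$$\frac{\pi_lR}{\sqrt{j_l}}\le|v^l-v^{l-1}|\le(1+\eta)\frac{\pi_lR}{\sqrt{j_l}} .$$

For $\pi_l>0$, Lemma B.1 bounds $|h_\psi(a+v^l)-h_\psi(a+v^{l-1})|$ by
$$(1+\eta)^2\pi_lR\,\sqrt{2x+2\log\frac{2ed}{j_l}+4\log\frac{C\sqrt{j_l}}{\pi_l}} .$$
The terms in $\log j_l$ cancel. Sum over $l$, using Jensen's inequality and $\sum_l\pi_l\log(1/\pi_l)\le\log L$. The total is at most
$$(1+\eta)^2R\sqrt{2x+2\log(CdL^2)} .$$
Replacing $\eta$ by $\eta/3$ proves (b). ∎

### A.2 Proof of Lemma 4.6

Let $\tau(\Delta)=\sqrt{1+|\Delta|^2}$ and $G_S(\Delta)=T(e-X_S\Delta)+\gamma\langle s,\Delta\rangle$. With $Z=[e,X_S]$,
$$G_S(\Delta)=\sqrt\mu\,\tau(\Delta)+\gamma\langle s,\Delta\rangle+h_T(1,-\Delta).$$
By (3), the deterministic part is stationary at $\Delta_0$. Its Hessian is at least $\sqrt\mu\,\tau^{-3}I$. Writing $\delta=|\Delta-\Delta_0|$, Lemma 4.5(a) gives
$$G_S(\Delta)-G_S(\Delta_0)\ge c\sqrt\mu\min(\delta,\delta^2)-\xi\sqrt k\,\delta\quad\text{for all }\Delta, \tag{4}$$
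where $\xi=O_P(1)$.

**(a)** Since $k=o(\mu)$, the right side of (4) is bounded below by $-O_P(k/\sqrt\mu)$. Gaussian concentration gives $T(e-X_S\Delta_0)=T_0+O_P(1)$. Finally, $T_0-\gamma kt=\sqrt\mu/\tau_0$.

**(b)** Almost surely every $m$ rows of $X_S$ have rank $k$, so the objective defining $W(e)$ is coercive. Using $\lambda B_0=\gamma T_0$, it equals a constant plus
$$2T_0G_S(\Delta)+Q\big(T(e-X_S\Delta)\big)+\lambda(\langle s,\Delta\rangle+kt)^2,$$
where $Q(x)=(x-T_0)^2-(x-T_1)_+^2\ge0$.

At $\Delta_0$, the last two terms sum to $O_P(1)$. By (4), every minimizer therefore has $\delta=O_P(\sqrt{k/\mu})$ and $Q=O_P(k)=o_P(\mu)$. In particular, its value of $T$ lies in $(0,T_1)$ w.h.p.

We next show uniqueness. The optimal value is a locally Lipschitz function of $(e,X_S)$ on the open set where the rank condition holds. It is thus almost surely differentiable. Each minimizing pair $(J,\Delta)$ gives a $C^1$ function of $(e,X_S)$ that touches the optimal value from above. Its gradient has the form $(\omega,-\omega\Delta^\top)$, with $\omega\ne0$ when the residual is nonzero. All these gradients must agree, so all minimizers have the same $\Delta$.

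The law of $\widetilde\Delta-\Delta_0$ is invariant under orthogonal maps that fix $s$. Its component in $s^\perp$ therefore has a uniformly distributed direction. Such a direction has sup-norm $O_P(\sqrt{\log(2k)/k})$, and $s/\sqrt k$ has sup-norm $1/\sqrt k$. Hence
$$\|\widetilde\Delta-\Delta_0\|_\infty=O_P\big(\sqrt{\log(2k)/\mu}\big)=o_P(\beta).$$
Since $t\le\sqrt{1-\varepsilon}\,\beta$, the signs of $\widetilde\theta$ are correct. Together with $T<T_1$, this gives $F(\widetilde\theta)=W(e)$. ∎

### A.3 Proof of Lemma 4.8

Let $\theta=(u,v)$ be any minimizer of $F$. Write
$$\Delta=u-\theta_S^*,\qquad\ell=\langle s,\Delta\rangle,\qquad\widehat T=T(y-X\theta),\qquad B=1+\|\theta\|_1 .$$
All estimates below are uniform over minimizers.

**Localization.** Since $\lambda B_0=\gamma T_0$, we have the identity
$$F(\theta)=\text{const}+2T_0G(\theta)+(\widehat T-T_0)^2+\lambda(B-B_0)^2 .$$
Compare $\theta$ with $(\theta_S^*-ts,0)$, at which $B=B_0$. Lemma 4.6(a) gives
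$$2T_0\big(G(\theta)-V(e)\big)+(\widehat T-T_0)^2+\lambda(B-B_0)^2=O_P(k).$$
By Lemma 4.7, all three terms are nonnegative, and
$$\sigma_v=1+o_P(1),\qquad\widehat T=(1+o_P(1))T_0,\qquad\|v\|_1+\|u\|_1-\langle s,u\rangle=O_P\Big(\frac k{\gamma\sqrt\mu}\Big). \tag{5}$$

By (3), $\lambda B_0^2\ge ck\gamma^2$ and $B_0\ge ck\gamma/\sqrt\mu$. So $B=(1+o_P(1))B_0$, and the last quantity in (5) is $o_P(B_0)$. It follows that
$$1+\|u\|_1=(1+o_P(1))B_0,\qquad1+\|\theta^*\|_1+\ell=(1+o_P(1))B_0,\qquad|\ell|=O_P(B_0). \tag{6}$$
The last bound uses $kt\le CB_0$. Also, by (5),
$$\widehat T+\gamma\ell=G(\theta)-O_P(k/\sqrt\mu)=(1+o_P(1))\sqrt\mu/\tau_0 . \tag{7}$$
In particular, $\gamma|\ell|=O_P(\sqrt\mu)$.

**Rescaling.** Define $P(x)=x^2\widehat T^2+\lambda(1+\|\theta^*\|_1+x\ell)^2$. For $x\in[1/\sigma_v,1]$, equations (5)–(7) give
$$\tfrac12P'(x)=T_0(\widehat T+\gamma\ell)+o_P(\mu)=(1+o_P(1))\,\mu>0 .$$

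Let $e_v=(e-X_{S^c}v)/\sigma_v$. By homogeneity, $T(e_v-X_S\Delta/\sigma_v)=\widehat T/\sigma_v$. Since $H(x)\le x^2$, we obtain $P(1)\ge P(1/\sigma_v)\ge W(e_v)$. Therefore
$$F(\theta)\ge P(1)+2\lambda(1+\|u\|_1)\|v\|_1\ge W(e_v)+(2-o_P(1))\,\gamma T_0\|v\|_1 . \tag{8}$$

**Exact zeros.** Condition on $X_S$, and let $\overline W=\mathbb E[W(e)\mid X_S]$. Apply Lemma 4.5(b) to $\psi=W/(2T_1)$, with $Z$, $a$ and $x$ as in Lemma 4.7. With high probability, for all $v$,
$$\big|\sigma_v(W(e_v)-\overline W)-(W(e)-\overline W)\big|\le2T_1\gamma_1\|v\|_1 .$$
We have $W(e)-\overline W=O_P(T_1)$ and $0\le\sigma_v-1\le\|v\|_1$. Hence
$$W(e_v)\ge W(e)-2T_1(\gamma_1+O_P(1))\|v\|_1 .$$

Insert this into (8) and use $(1+2\eta)\gamma_1\le\gamma$. The result is
$$F(\theta)\ge W(e)+c\gamma T_0\|v\|_1 .$$
On the other hand, $F(\theta)\le F(\widetilde\theta)=W(e)$. So $v=0$.

With $v=0$, the objective defining $W(e)$, evaluated at $\Delta$, is at most $F(\theta)\le W(e)$. Thus $\Delta=\widetilde\Delta$. ∎

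### A.4 Proof of Theorem 4.4

Put $\kappa_1=\sqrt{(2-\varepsilon)\log p}$ and $\kappa_2=\sqrt{(2-\varepsilon/2)\log p}$. Fix $\eta\in(0,1)$ with $(2+\eta)\kappa_1<(2-\eta)\kappa_2$. The ratio $\kappa_1/\kappa_2$ does not depend on $p$.

For $u\in\mathbb R^S$, define
$$w(u)=(1,\theta_S^*-u),\qquad\tau(u)=|w(u)|,\qquad R(u)=T(y-X_Su).$$
With $Z=[e,X_S]$, we have $R(u)=\sqrt\mu\,\tau(u)+h_T(w(u))$. Convexity of $\tau$ and the hypothesis on $\mu$ give
$$\sqrt\mu\,\big(\tau(0)-\tau(u)\big)\le\frac{\sqrt\mu\,\|\theta^*\|_\infty}{\tau(0)}\|u\|_1\le\kappa_1\|u\|_1 . \tag{9}$$
Apply Lemma 4.5(b) with $d=k+1=p^{o(1)}$, $a=w(0)$ and $x=\sqrt{\log p}$. With high probability, for all $u$,
$$|h_T(w(u))-h_T(w(0))|\le\zeta\|u\|_1,\qquad\text{where }\zeta=o(\kappa_2). \tag{10}$$

Suppose that $(u,0)$, with $u\ne0$, minimizes $F$ for some $\lambda>0$. We derive a contradiction on high-probability events that depend on neither $u$ nor $\lambda$.

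**The regularizer must be large.** Let $J$ index the $m$ smallest absolute residuals at $u$, with ties broken by index. Let $z$ be the residual vector with its entries outside $J$ set to zero. Stationarity gives
$$\|X^\top z\|_\infty=\lambda(1+\|u\|_1).$$
In particular, $R(u)=|z|>0$.

The set $J$ is determined by the signs of the pairwise sums and differences of the residuals. These are fewer than $r^2$ affine functions of $u\in\mathbb R^k$, so there are at most $(2r^2)^k$ possible sets $J$. For each of them, $z$ lies in a subspace of dimension at most $k+1$ determined by $(e,X_S)$. Lemma B.3 gives
$$\lambda(1+\|u\|_1)\ge\kappa_2R(u). \tag{11}$$

**A competitor.** Let
$$\delta=\min\{\|u\|_1,\ R(u)/\kappa_2\},\qquad u'=\big(1-\eta\delta/\|u\|_1\big)u .$$
By (9) and convexity, $\sqrt\mu\,(\tau(u')-\tau(u))\le\eta\kappa_1\delta$. We claim that
$$h_T(w(u'))-h_T(w(u))=o(\kappa_2\delta). \tag{12}$$
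By (10), this holds whenever $\delta\ge c\|u\|_1$. After passing to subsequences, it suffices to consider two cases.

*Case 1: $k\log r=o(m)$.* We may assume that $\delta=R(u)/\kappa_2$. By Lemma B.2, w.h.p. $|h_T(w)|\le o(1)\sqrt\mu\,|w|$ for all $w$. Hence $\sqrt\mu\,\tau(u)$ and $\sqrt\mu\,\tau(u')$ are both $O(R(u))$. The left side of (12) is therefore $o(R(u))$, as required.

*Case 2: $m=O(k\log r)$.* Let $J_0$ index the $m$ smallest $|y_i|$. Apply Lemma B.3 to the subspace $\mathbb R^{J_0}$. By duality, there is a vector $v$ supported on $S^c$ that fits these $m$ samples exactly and has $\|v\|_1\le R(0)/\kappa_2$.

Optimality of $(u,0)$ then gives $\kappa_2\|u\|_1\le R(0)$. By (9) and (10),
$$R(u)\ge R(0)-(\kappa_1+\zeta)\|u\|_1\ge c\kappa_2\|u\|_1 .$$
So $\delta\ge c\|u\|_1$, and (12) holds in this case too.

**Contradiction.** By (12),
$$R(u')-R(u)\le(1+o(1))\,\eta\kappa_1\delta\le\eta R(u).$$
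Moving from $u$ to $u'$ therefore raises the squared loss by at most $(2+\eta+o(1))\,\eta\kappa_1\delta R(u)$. By (11), it lowers the penalty by at least
$$(2-\eta)\,\eta\delta\,\lambda(1+\|u\|_1)\ge(2-\eta)\,\eta\kappa_2\delta R(u).$$
By the choice of $\eta$, we get $F(u',0)<F(u,0)$, a contradiction. ∎

### A.5 Proof of Proposition 4.9

For $k$-sparse $\theta$, the vectors $(1,\theta^*-\theta)$ lie in at most $p^k$ subspaces, each of dimension at most $2k+1$. Lemma B.2 with $Z=[e,X]$ gives, uniformly over such $\theta$,
$$T(y-X\theta)=(1+o_P(1))\sqrt{\mu\,(1+|\theta-\theta^*|^2)} .$$
Every minimizer is therefore within $o_P(1)$ of $\theta^*$. It has the correct signs on $S$, and the sparsity constraint makes its other entries zero. ∎

## Appendix B. Auxiliary Lemmas and Proofs

We use two classical facts.

- **Gaussian concentration.** If $\psi$ is 1-Lipschitz, then $\mathbb E\exp\big(x(\psi(g)-\mathbb E\psi(g))\big)\le e^{x^2/2}$ for all real $x$. Integrating over a Gaussian $x$ gives $\mathbb E\exp\big(\nu(\psi(g)-\mathbb E\psi(g))^2/2\big)\le(1-\nu)^{-1/2}$ for $0<\nu<1$.
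- **Hardy–Littlewood inequality.** For $f\in L^1(\mathbb R^N)$, the set of points at which some centered ball average of $|f|$ exceeds $\Lambda$ has volume at most $3^N\|f\|_1/\Lambda$.

The next proof uses the independence idea of Maurey and Pisier (Pisier, 1986), and an averaging argument in the spirit of Garsia et al. (1970).

**Lemma B.1.** *In the setting of Section 4.1, let $E\subseteq\mathbb R^d$ be a fixed subspace of dimension $N$. Let $a\in E\setminus\{0\}$, $x>0$ and $\eta\in(0,1)$. With probability at least $1-e^{-x}$, for all $R>0$ and all distinct $w,w'\in E$ within distance $R$ of $a$,*
$$|h_\psi(w)-h_\psi(w')|\le(1+\eta)\,|w-w'|\sqrt{2x+2N\log\frac{CR}{|w-w'|}}\,,$$
*where $C\ge2$ depends only on $\eta$.*

*Proof.* All balls and gradients are taken in $E$. For each $Z$, the function $h=h_\psi$ is Lipschitz.

*The gradient at one point.* Fix $w\ne0$. Let $\bar w=w/|w|$, and let $\Pi$ be the projection onto $E\cap w^\perp$. Almost surely,
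$$\nabla h(w)=\big(\psi(Z\bar w)-\mathbb E\psi(g)\big)\bar w+\Pi Z^\top\nabla\psi(Z\bar w).$$
The two terms are orthogonal. Given $Z\bar w$, the second is a centered Gaussian vector with covariance at most $\Pi$. Put $\nu=1/(1+\eta)$ and $\Psi(w)=\exp(\nu|\nabla h(w)|^2/2)$. Then
$$\mathbb E\Psi(w)\le(1-\nu)^{-N/2}.$$

*All scales at once.* Let $\mathcal M(a)$ be the supremum, over $R>0$, of the average of $\Psi$ on the ball $B(a,R)$. The function $\Psi$ is homogeneous of degree zero, and its law is orthogonally invariant. So the law of $\mathcal M(a)$ is the same for every $a\ne0$.

Suppose $|a|\le1$. Averages with $R\le1$ are bounded by the maximal function of $\Psi\mathbf 1_{B(0,2)}$. By homogeneity, averages with $R\ge1$ are at most $2^N$ times the average of $\Psi$ on $B(0,1)$. Average over $a\in B(0,1)$, and use the Hardy–Littlewood and Markov inequalities. This gives
$$\mathbf P(\mathcal M(a)>\Lambda)\le(6^N+2^N)(1-\nu)^{-N/2}/\Lambda .$$
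Hence $\mathcal M(a)\le C^Ne^x$ with probability at least $1-e^{-x}$.

*Increments.* Let $L=|w-w'|\le2R$, and define $\delta$ by $1+2\delta=\sqrt{1+\eta}$. Draw $U$ uniformly from the ball of radius $\delta L$ around $(w+w')/2$.

For $0<\sigma\le1$, the point $w+\sigma(U-w)$ is uniform on a ball of radius $\sigma\delta L$ contained in $B(a,2R)$. By Jensen's inequality,
$$\mathbb E_U\big|\nabla h(w+\sigma(U-w))\big|\le\sqrt{\frac2\nu\Big(\log\mathcal M(a)+N\log\frac{2R}{\sigma\delta L}\Big)} .$$
The same bound holds with $w'$ in place of $w$.

Now integrate the gradient along the path $w\to U\to w'$, which is legitimate for almost every $U$. Each of the two segments has length at most $(\frac12+\delta)L$. Take the expectation over $U$, and apply Jensen's inequality in $\sigma$, using $\int_0^1\log(1/\sigma)\,d\sigma=1$. Since $(1+2\delta)/\sqrt\nu=1+\eta$, this gives the stated bound. ∎

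**Lemma B.2.** *Let $Z$ be a standard Gaussian matrix with $r$ rows. Consider $L$ fixed subspaces of its domain, each of dimension at most $N\ge1$, and suppose that $\log L+N\log r=o(m)$. Then $T(Zw)=(1+o_P(1))\sqrt\mu\,|w|$, uniformly over $w$ in their union.*

*Proof of Lemmas 3.2 and B.2.* By passing to subsequences, we may assume that $m/r\to\alpha$. We first prove Lemma 3.2, together with the bound
$$\mathbf P\big(|T(g)/\sqrt\mu-1|>\eta\big)\le e^{-\Omega(m)}\qquad\text{for each fixed }\eta>0. \tag{13}$$

Suppose $\alpha>0$. The law of large numbers gives
$$T(g)^2/r\to\mathbb E\big[g_1^2\mathbf 1\{|g_1|\le q\}\big]=\alpha-2q\varphi(q)$$
in probability. Since $\mathbb ET(g)^2\le m$, the variables $T(g)/\sqrt r$ are uniformly integrable. This gives the limit of $\mu/r$, and Gaussian concentration gives (13).

Suppose $\alpha=0$. The variables $U_i=2\Phi(|g_i|)-1$ are independent and uniform on $[0,1]$. For small $\eta$, apply Chernoff's bound to the number of $U_i$ below $j\eta m/r$, for each integer $j\le2/\eta$. With probability $1-e^{-\Omega(m)}$, the order statistics satisfy
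$$\max_{i\le m}|U_{(i)}-i/r|\le3\eta m/r .$$
On this event, $|g|_{(i)}=(1+o(1))\sqrt{\pi/2}\,U_{(i)}$ for all $i\le m$. Therefore
$$T(g)^2=(1+O(\eta))\,\pi m^3/(6r^2).$$

To pass to the mean, form $m$ disjoint blocks of $\lfloor r/m\rfloor$ coordinates and keep the smallest absolute entry of each block. Since $\mathbf P(|g_1|>x)\le e^{-cx}$, this gives $\mathbb ET(g)^2\le Cm^3/r^2$. Uniform integrability now yields the asymptotics of $\mu$, and (13) follows.

It remains to prove Lemma B.2. Take an $r^{-2}$-net of the unit sphere of each subspace. The nets have at most $L(3r^2)^N=e^{o(m)}$ points in total, so by (13) the claim holds on the nets. With high probability, $Z$ has operator norm at most $3\sqrt r$ on every one of the subspaces. Moving to the nearest net point thus changes $T$ by at most $3r^{-3/2}$. This is $o(\sqrt\mu)$, because $\sqrt\mu\ge\mathbb E\min_i|g_i|\ge c/r$. ∎

The last lemma is a standard net estimate of the kind used for Gaussian polytopes (Gluskin, 1989).

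**Lemma B.3.** *Suppose that $k\log r=p^{o(1)}$. Consider a family of at most $\exp(p^{o(1)})$ subspaces of $\mathbb R^r$, each of dimension $p^{o(1)}$, chosen independently of $X_{S^c}$. With high probability, every $z$ in their union satisfies*
$$\|X_{S^c}^\top z\|_\infty\ge\kappa_2|z|,\qquad\text{where }\kappa_2=\sqrt{(2-\varepsilon/2)\log p}.$$

*Proof.* For a fixed unit vector $z$,
$$\mathbf P\big(\|X_{S^c}^\top z\|_\infty<\kappa_2+1\big)=\mathbf P(|g_1|<\kappa_2+1)^{p-k}\le\exp\big(-p^{\varepsilon/4-o(1)}\big).$$
Take a union bound over $(rp)^{-1}$-nets of the unit spheres of the subspaces. These nets have $\exp(p^{o(1)})$ points in total. With high probability every column of $X$ has norm at most $rp$, so passing from a net point to a nearby unit vector loses at most $1$. ∎
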